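# The Exact Minimax Risk of Smooth Stochastic Convex Optimization in the Noise-Dominated Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the smallest expected error that an algorithm can guarantee after $K$ noisy gradient evaluations of a smooth convex or strongly convex function. When the noise dominates, we obtain (i) the exact minimax risk at a finite horizon, (ii) an explicit method that attains it with two vectors of memory, and (iii) a matching lower bound for all randomized algorithms, even those given exact function values. As a consequence, for every condition number $\kappa=L/\mu>1$, every noise level and every initial distance, the minimax risk is
$$\frac{\kappa\arctan^2\sqrt{\kappa-1}}{2(\kappa-1)}\cdot\frac{\sigma^2}{\mu K}+O(K^{-2}).$$
This also determines the complexity of randomly perturbed finite sums, up to an additive term that does not depend on the accuracy.

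## 1 Introduction

The subject of this paper is the problem
$$\min_{x\in\mathbb R^p} f(x), \tag{1}$$
where $f$ is $L$-smooth and $\mu$-strongly convex with $0\le\mu<L$, and has a minimizer $x^\star$ with $\|x^\star\|\le R$. At iteration $k$, an algorithm chooses a point $x_k$ and receives
$$g_k=\nabla f(x_k)+\zeta_k,\qquad \mathbb E[\zeta_k\mid\mathcal F_k]=0,\qquad \mathbb E\|\zeta_k\|^2\le\sigma_k^2, \tag{2}$$
where $\mathcal F_k$ contains everything that happened before $\zeta_k$ was drawn.

Model (2) underlies the stochastic estimate sequences of Kulunchakov and Mairal (2019). They bound the error in terms of the variances $\sigma_k^2$, and apply the bounds to stochastic gradient descent (SGD), to its accelerated variant, and to the perturbed finite sums of Bietti and Mairal (2017). Their algorithms have two stages. The first converges linearly to a noise-dominated region. The second uses decreasing step sizes and costs $O(\sigma^2/\mu\varepsilon)$, which is almost the whole cost when the target accuracy $\varepsilon$ is small.

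The order of this cost is optimal (Nemirovski and Yudin, 1983; Agarwal et al., 2012; Ghadimi and Lan, 2013). However, many methods share this order, so it does not say what the second stage should be. Asymptotic statistics does not settle the question either. On a fixed function that is regular enough near $x^\star$, averaged SGD has asymptotic error at most $\sigma^2/(2\mu K)$ (Polyak and Juditsky, 1992), but that statement is not uniform over the class (1).

Without noise, exact answers exist. Building on Drori and Teboulle (2014), Kim and Fessler (2016) found a method for smooth convex minimization that Drori (2017) proved exactly optimal. Taylor and Drori (2023) and Drori and Taylor (2022) did the same for the distance to the solution under strong convexity.

With noise, Taylor and Bach (2019) obtained computer-aided upper bounds. The closest works to ours are those of Grimmer and Shen (2026) and Condat and Richtárik (2026). They find the exact worst case of the last iterate of SGD and of proximal SGD on convex problems, and the best step sizes when the noise or the horizon is large enough. These results optimize the parameters of one method. To our knowledge, the optimum over all algorithms was not known.

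First, we compute this optimum. A scalar recursion produces a number $V_K$ and step sizes $\eta_k$. No algorithm can guarantee an error below $V_K$, and an explicit method guarantees $V_K$ whenever $\eta_k\le 1/L$ for all $k$. For a constant variance $\sigma^2$, this condition holds as soon as
$$\sigma^2\ge LR^2\Big(\mu+\frac{2L}{K}\Big). \tag{3}$$
Up to constants, the first term of (3) describes the noise-dominated region of Kulunchakov and Mairal (2019), and the second asks for a long enough horizon.

Second, we show that for $\mu>0$, with no condition on $R$ or $\sigma$, the minimax risk is
$$C(\kappa)\frac{\sigma^2}{\mu K}+O(K^{-2}),\qquad C(\kappa)=\frac{\theta^2}{2\sin^2\theta},\qquad \cos\theta=\frac1{\sqrt\kappa}. \tag{4}$$
Thus the Polyak–Juditsky value $1/2$ cannot be guaranteed for any $\kappa>1$, and (4) gives the exact price of conditioning.

Note that the finite-horizon equality does not cover small noise, where acceleration matters, and that we do not treat composite objectives. Our hard problems are high-dimensional, and their noise terms are independent but not identically distributed. Section 4.3 gives what we can prove for time-invariant oracles.

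## 2 An Optimal Stochastic Gradient Method

Throughout, $\ell=L-\mu$, $K\ge1$, and $R,\sigma_0,\dots,\sigma_{K-1}$ are positive. An algorithm knows these parameters. It chooses each $x_k$ as a measurable function of $g_0,\dots,g_{k-1}$ and of a random seed, and it outputs $x_K$. The *minimax risk* is
$$\mathcal R_K=\sup_{p\ge1}\ \inf_{\text{algorithms}}\ \sup_{f,\ \text{noise}}\ \mathbb E[f(x_K)-f^\star],$$
where the inner supremum is over all problems satisfying (1) and (2).

### 2.1 A Scalar Recursion

Given $\lambda_0\in[\mu,L]$, set $P_0=R^2$ and $b_0=1$. For $k=0,\dots,K-1$, define
$$\eta_k=\frac{\lambda_kP_k}{\sigma_k^2+\lambda_k^2P_k},\qquad P_{k+1}=(1-\eta_k\lambda_k)P_k. \tag{5}$$
Let $b_{k+1}$ be the solution in $(0,b_k]$ of $b\,(1+\eta_k(\lambda_k-\mu b))=b_k$, and set
$$s_k=\lambda_k-\mu b_{k+1},\qquad \alpha_k=b_k-b_{k+1}=\eta_ks_kb_{k+1},\qquad \lambda_{k+1}=\mu b_{k+1}+\frac{s_k}{1-\eta_k\lambda_k}. \tag{6}$$
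Equations (5) are the gain and the error variance of a Kalman filter for a quadratic of curvature $\lambda_k$. Equations (6) say how this curvature evolves in the worst case.

**Lemma 1 (Choice of $\lambda_0$).** *The recursion is well defined, and there exists $\lambda_0\in(\mu,L)$ such that*
$$\lambda_K=Lb_K. \tag{7}$$
*For any such $\lambda_0$, we have $\mu<\lambda_0<\dots<\lambda_K<L$ and $1=b_0>\dots>b_K>0$.*

We fix such a value, which may be found by bisection, and define
$$V_K=\frac{L}{2\ell}\Big[(\lambda_0-\mu)R^2+\sum_{k=0}^{K-1}\alpha_k\lambda_kP_k\Big]. \tag{8}$$
We also set $b_{K+1}=b_K$, so that $\alpha_K=0$ and $s_K=\ell b_K$.

### 2.2 The Algorithm

> **Algorithm 1 (Minimax stochastic gradient method).** Start from $z_0=0$. For $k=0,\dots,K$, compute
> $$\bar z_k=\frac{\sum_{j\le k}\alpha_jz_j}{1-b_{k+1}},\qquad x_k=\bar z_k+\frac{s_k}{\ell}(z_k-\bar z_k),\qquad \hat x_k=\bar z_k+b_{k+1}(z_k-\bar z_k).$$
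> If $k<K$, query the oracle at $x_k$ and set
> $$z_{k+1}=z_k-\eta_k\big(g_k+\mu(\hat x_k-x_k)\big).$$
> Output $x_K=\sum_{j<K}\alpha_jz_j+b_Kz_K$.

The point $\bar z_k$ is a running average, so only $z_k$ and $\bar z_k$ need to be stored.

**Interpretation with estimate sequences.** The update direction is the gradient at $\hat x_k$ of the stochastic lower model
$$x\mapsto f(x_k)+g_k^\top(x-x_k)+\tfrac\mu2\|x-x_k\|^2.$$
The estimate sequences of Kulunchakov and Mairal (2019) use the same model, but update their minimizer with the gradient at the previous minimizer, which corresponds to $z_k$. Our point $\hat x_k$ is the output that the method would return if the sequence $z$ stopped moving.

**Relation with existing algorithms.** Querying between an iterate and its running average is a feature of accelerated SGD (Lan, 2012) and of the schedule-free method of Defazio et al. (2024). The coefficients and the use of $\hat x_k$ are specific to Algorithm 1. When $\mu=0$, we do not claim that it improves on the tuned SGD of Grimmer and Shen (2026). Our contribution in that case is optimality among all algorithms.

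## 3 Convergence Analysis and Lower Bound

Section 3.1 analyzes Algorithm 1, and Section 3.2 shows that its guarantee cannot be improved. The proofs are deferred to the appendix.

### 3.1 Convergence of the Method

The analysis tracks the discrepancy between the true problem and the quadratic of curvature $\lambda_k$:
$$\Delta_k=\nabla f(x_k)+\mu(\hat x_k-x_k)-\lambda_k(z_k-x^\star).$$

**Proposition 1 (Key relation).** *Start Algorithm 1 from any $\mathcal F_0$-measurable point $z_0$ with $\mathbb E\|z_0-x^\star\|^2\le R^2$. Then*
$$\mathbb E[f(x_K)-f^\star]\le V_K+\frac{L}{2\ell}\sum_{k=0}^{K-1}\frac{\alpha_k\,(L\eta_k-1)}{(1-\eta_k\lambda_k)(L-\lambda_k)}\,\mathbb E\|\Delta_k\|^2 .$$

The last sum is nonpositive under the usual step-size condition $\eta_k\le1/L$.

### 3.2 A Lower Bound for All Algorithms

For $w\ge0$, consider the Huber function
$$H_w(u)=\max_{\|r\|\le w}\Big\{r^\top u-\frac{\|r\|^2}{2\ell}\Big\}.$$
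It is convex, $\ell$-smooth and nonnegative, and it vanishes at $0$. Moreover, $\|\nabla H_w\|\le w$ and $H_w(u)\ge w\|u\|-w^2/(2\ell)$.

Split $\mathbb R^p$ into blocks $u^{(0)},\dots,u^{(K)}$ of dimension $N$, and fix weights $w_0,\dots,w_K\ge0$. Let $e_0$ be a fixed unit vector in block $0$. Let $e_1,\dots,e_K$ be independent, with $e_j$ uniform on the unit sphere of block $j$. For an orthogonal matrix $U$, define
$$\varphi(u)=\frac\mu2\|u\|^2+\sum_{j=0}^KH_{w_j}(u^{(j)}),\qquad f_U(x)=\varphi(U^\top x+Re_0),\qquad \zeta_k=-\sigma_kUe_{k+1}. \tag{9}$$
For each $U$, this problem satisfies (1) and (2), with $f_U^\star=0$. The noise is additive and does not depend on the queries.

Spending a new direction at each iteration is a device from the analysis of last iterates (Harvey et al., 2019; Zamani and Glineur, 2023). Hiding directions by a random rotation is also standard (Woodworth and Srebro, 2016).

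The idea is that the algorithm observes only $K$ vectors, whereas $e_0,\dots,e_K$ span $K+1$ dimensions. Its output therefore stays near a hyperplane that misses $x^\star$. A large weight $w_j$ penalizes the noise left in block $j$, but it also makes later gradients more informative. To quantify this trade-off, define
$$\nu_0=\frac1R,\qquad \nu_{k+1}=\frac1{\sigma_k}\Big(\mu+\sum_{j\le k}w_j\nu_j\Big), \tag{10}$$
$$\mathcal B(w)=\inf\Big\{\sum_{j=0}^K\Big(\frac\mu2u_j^2+w_ju_j-\frac{w_j^2}{2\ell}\Big)\ :\ u\in\mathbb R_+^{K+1},\ \sum_{j=0}^K\nu_ju_j\ge1\Big\}.$$

**Proposition 2 (Generic lower bound).** *Assume that $\mu>0$ or that all weights are positive, and draw $U$ uniformly. For every $\varepsilon>0$, there exists $N$ such that every algorithm satisfies*
$$\mathbb P\big(f_U(x_K)\ge\mathcal B(w)-\varepsilon\big)\ge1-\varepsilon,$$
*even if it also receives the values $f_U(x_k)$. In particular, $\mathcal R_K\ge\mathcal B(w)$.*

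**Lemma 2 (Matching weights).** *There exist positive weights such that $\mathcal B(w)\ge V_K$.*

Combining Propositions 1 and 2 with Lemma 2 gives the main result.

**Theorem 1 (Exact minimax risk).** *For all parameters, $\mathcal R_K\ge V_K$. If $\eta_k\le1/L$ for all $k<K$, then*
$$\mathcal R_K=V_K,$$
*and Algorithm 1 guarantees this value in every dimension.*

The variances $\sigma_k^2$ need not be equal, so the theorem covers varying minibatch sizes.

## 4 Sharp Convergence Rates

We now take $\sigma_k=\sigma$ for all $k$. The constants in $O(\cdot)$ may depend on $L,\mu,R,\sigma$, but not on $K$.

### 4.1 Convex and Strongly Convex Problems

**Corollary 1 (Noise-dominated regime).** *Under condition (3), we have $\eta_k\le 1/L$ for all $k$, and hence $\mathcal R_K=V_K$.*

**Theorem 2 (Minimax rate with strong convexity).** *For all $L>\mu>0$ and all $R,\sigma>0$,*
$$\mathcal R_K=C(\kappa)\frac{\sigma^2}{\mu K}+O(K^{-2}),$$
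*with $C(\kappa)$ given by (4). The rate is attained by running constant step-size SGD for a number of iterations independent of $K$, followed by Algorithm 1.*

Some values of $C(\kappa)$ are as follows.

| $\kappa$ | $\to1$ | $2$ | $4$ | $10$ | $100$ | $\to\infty$ |
|---|---|---|---|---|---|---|
| $C(\kappa)$ | $1/2$ | $\pi^2/16$ | $2\pi^2/27$ | $0.867$ | $1.092$ | $\pi^2/8$ |

Without strong convexity, the answer is a maximum over one variable.

**Corollary 2 (Minimax risk without strong convexity).** *Let $\mu=0$ and $K\ge2L^2R^2/\sigma^2$. Define $J_0(t)=R^{-2}$ and $J_{k+1}(t)=J_k(t)+t^2J_k(t)^2/\sigma^2$. Then*
$$\mathcal R_K=\max_{t>0}\Big\{t-\frac{t^2J_K(t)}{2L}\Big\}=\frac{\sigma R}{\sqrt K}-\frac{\sigma^{3/2}R^{1/2}}{L^{1/2}K^{3/4}}+O(K^{-1}).$$

The classical bound $O(\sigma R/\sqrt K+LR^2/K^2)$ of Lan (2012) suggests a positive correction of order $K^{-2}$. The true correction is negative and of order $K^{-3/4}$.

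### 4.2 Perturbed Finite Sums

Let $f=\frac1n\sum_{i=1}^nf_i$ be $\mu$-strongly convex with $\mu>0$, where each $f_i$ is convex and $L$-smooth. At each call, the algorithm chooses $i$ and $x$, and observes $\nabla f_i(x)$ plus a conditionally centered perturbation of variance at most $\tilde\sigma^2$. Kulunchakov and Mairal (2019) showed that the dominant cost is $O(\tilde\sigma^2/\mu\varepsilon)$.

**Corollary 3 (Complexity of perturbed finite sums).** *As $\varepsilon\to0$, the smallest number of calls that guarantees an expected error at most $\varepsilon$ in every dimension is*
$$C(\kappa)\frac{\tilde\sigma^2}{\mu\varepsilon}+O(1),$$
*where the last term depends only on $n,L,\mu,R,\tilde\sigma$.*

### 4.3 Time-Invariant Oracles

An oracle is *time-invariant* if the conditional law of $\zeta_k$ depends only on $x_k$. Our upper bounds cover such oracles. The lower bounds extend to them in two ways.

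**Proposition 3 (Lower bounds with time-invariant noise).**

*(a) Suppose that $x_0=0$ and that each later query $x_k$ is a linear combination of $g_0,\dots,g_{k-1}$ with a nonzero coefficient on $g_{k-1}$. Then the worst-case expected error over time-invariant oracles is at least $V_K$.*

*(b) Let $\mu>0$, and let $\mathcal R_K^{\rm iid}$ be the minimax risk when the $\zeta_k$ are i.i.d. and do not depend on the queries. For every $\kappa>1$,*
$$\frac12<\liminf_{K\to\infty}\frac{\mu K}{\sigma^2}\mathcal R_K^{\rm iid}\le\limsup_{K\to\infty}\frac{\mu K}{\sigma^2}\mathcal R_K^{\rm iid}\le C(\kappa).$$

Part (a) covers SGD, accelerated SGD and Algorithm 1. We leave open the exact risk of unrestricted algorithms against time-invariant oracles.

## A Useful Mathematical Results

**Lemma A.1 (Smooth convex functions).** *Let $h$ be convex and $\ell$-smooth on $\mathbb R^p$. Put $\chi(x)=\ell h(x)-\frac12\|\nabla h(x)\|^2$ and $\xi(x)=\ell x-\nabla h(x)$. Then, for all $x,y$,*
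$$\chi(x)\le\chi(y)+\nabla h(x)^\top(\xi(x)-\xi(y)).$$

*Proof.* This is a rearrangement of the inequality
$$h(y)\ge h(x)+\nabla h(x)^\top(y-x)+\tfrac1{2\ell}\|\nabla h(x)-\nabla h(y)\|^2$$
(Nesterov, 2004, Theorem 2.1.5). ∎

**Lemma A.2 (Identities of the recursion).** *Let $t_k=(\lambda_k-\mu b_k)P_k$ for $k\le K$, and let $c=\sqrt{t_0\lambda_0P_0}$. For $k<K$:*

1. $1/P_{k+1}=1/P_k+\lambda_k^2/\sigma_k^2$ *and* $\eta_k=\lambda_kP_{k+1}/\sigma_k^2$;
2. $t_{k+1}=s_kP_k=t_k+\mu\alpha_kP_k$;
3. $\lambda_{k+1}=\lambda_k+t_{k+1}\lambda_k^2/\sigma_k^2$;
4. $t_{k+1}\lambda_{k+1}P_{k+1}=c^2$;
5. $t_{k+1}-t_k=\lambda_k(c^2-t_{k+1}^2)/\sigma_k^2$.

*Proof.* Items 1–3 follow from (5), (6) and $1-\eta_k\lambda_k=\sigma_k^2/(\sigma_k^2+\lambda_k^2P_k)$. For item 4,
$$t_{k+1}\lambda_{k+1}P_{k+1}=s_kP_k^2\big(s_k+\mu b_{k+1}(1-\eta_k\lambda_k)\big)=\lambda_kP_k^2(s_k-\mu\alpha_k)=t_k\lambda_kP_k.$$
It follows that $c^2-t_{k+1}^2=\mu t_{k+1}b_{k+1}P_{k+1}$. Multiplying by $\lambda_k/\sigma_k^2$ gives $\mu\eta_ks_kb_{k+1}P_k=\mu\alpha_kP_k$, which proves item 5. ∎

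**Lemma A.3 (Weak duality).** *If $\gamma\ge0$ and $\bar u\in\mathbb R^{K+1}$ satisfy $w_j+\mu\bar u_j=\gamma\nu_j$ for all $j$, then*
$$\mathcal B(w)\ge\gamma-\frac\mu2\sum_j\bar u_j^2-\frac1{2\ell}\sum_jw_j^2.$$

*Proof.* Insert $\frac\mu2u_j^2\ge\mu\bar u_ju_j-\frac\mu2\bar u_j^2$ in the definition of $\mathcal B(w)$. ∎

## B Proofs of the Main Results

### B.1 Proof of Lemma 1

Suppose that $P_k>0$, $0<b_k\le1$ and $\lambda_k\ge\mu$. Then $\eta_k\lambda_k<1$, so $P_{k+1}>0$. On $[0,1]$, the map $b\mapsto b(1+\eta_k(\lambda_k-\mu b))$ has derivative at least $1-\eta_k\lambda_k>0$. It vanishes at $0$ and is at least $b_k$ at $b_k$. Hence $b_{k+1}\in(0,b_k]$ exists, is unique, and depends continuously on the data.

Moreover,
$$\lambda_{k+1}-\lambda_k=\frac{s_k\eta_k\lambda_k}{1-\eta_k\lambda_k}\ge0.$$
Both monotonicity properties are strict when $\lambda_k>\mu$.

If $\lambda_0=\mu$, then $b_k=1$ and $\lambda_k=\mu$ for all $k$, so $\lambda_K<Lb_K$. If $\lambda_0=L$, then $\lambda_K>L>Lb_K$. The intermediate value theorem gives (7), which in turn implies $\lambda_K<L$. ∎

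### B.2 Proof of Proposition 1

The method commutes with translations, so we may assume $x^\star=0$ and $f^\star=0$. All vectors below are square integrable because $\nabla f$ is Lipschitz. The function $h=f-\frac\mu2\|\cdot\|^2$ is convex and $\ell$-smooth, with $h(0)=0$ and $\nabla h(0)=0$.

**Dynamics.** For $k\le K$, put
$$r_k=\nabla h(x_k),\qquad W_k=\sum_{j\le k}\alpha_jz_j,\qquad q_k=s_kz_k-\mu W_k.$$
Since $\hat x_k=W_k+b_{k+1}z_k$, we have $q_k+\mu\hat x_k=\lambda_kz_k$. Therefore $r_k=q_k+\Delta_k$, and
$$z_{k+1}=(1-\eta_k\lambda_k)z_k-\eta_k(\Delta_k+\zeta_k). \tag{11}$$
Also, $q_{k+1}=(\lambda_{k+1}-\mu b_{k+1})z_{k+1}-\mu W_k$. By (6) and (11),
$$q_{k+1}=q_k-\frac{\eta_ks_k}{1-\eta_k\lambda_k}(\Delta_k+\zeta_k). \tag{12}$$

**Convexity.** Let $A_{-1}=0$ and $A_k=(1-b_{k+1})/(L-\lambda_k)$. By Lemma 1,
$$A_k-A_{k-1}\ge\frac{\alpha_k}{L-\lambda_k}\ge0,\qquad A_K=\frac1L. \tag{13}$$
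The definition of $x_k$ gives $\ell x_k-q_k=(L-\lambda_k)\bar z_k$. In the notation of Lemma A.1, this means $A_k\xi(x_k)=W_k-A_k\Delta_k$.

Apply Lemma A.1 to $(x_k,x_{k-1})$ with weight $A_{k-1}$, and to $(x_k,0)$ with weight $A_k-A_{k-1}$. Summing over $k=0,\dots,K$ yields
$$\frac{\ell}{L}h(x_K)-\frac{\|r_K\|^2}{2L}\le S_1-S_2, \tag{14}$$
where
$$S_1=\sum_{k<K}\alpha_k(q_k+\Delta_k)^\top z_k,\qquad S_2=\sum_{k\le K}(q_k+\Delta_k)^\top(A_k\Delta_k-A_{k-1}\Delta_{k-1}).$$

**Lower bound on $S_2$.** After summation by parts, the terms of $S_2$ that contain $q_k$ equal
$$A_Kq_K^\top\Delta_K+\sum_{k<K}A_k(q_k-q_{k+1})^\top\Delta_k.$$
The last sum has nonnegative expectation by (12), because $\Delta_k$ is $\mathcal F_k$-measurable. For the other terms,
$$2\Delta_k^\top(A_k\Delta_k-A_{k-1}\Delta_{k-1})\ge A_k\|\Delta_k\|^2-A_{k-1}\|\Delta_{k-1}\|^2+(A_k-A_{k-1})\|\Delta_k\|^2.$$
With (13), we obtain
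$$2\,\mathbb ES_2\ge\frac1L\mathbb E\big[\|r_K\|^2-\|q_K\|^2\big]+\sum_{k<K}\frac{\alpha_k}{L-\lambda_k}\mathbb E\|\Delta_k\|^2. \tag{15}$$

**Upper bound on $S_1$.** We have $2\alpha_kW_k^\top z_k=\|W_k\|^2-\|W_{k-1}\|^2+\alpha_k^2\|z_k\|^2$, with $W_{-1}=0$ and $W_K=W_{K-1}$. Hence
$$2S_1=\sum_{k<K}\Big[\alpha_k(2s_k-\mu\alpha_k)\|z_k\|^2+2\alpha_k\Delta_k^\top z_k\Big]-\mu\|W_K\|^2.$$
Let $M_k=b_k(\lambda_k-\mu b_k)$, so that $M_{k+1}(1-\eta_k\lambda_k)=b_{k+1}s_k$. Squaring (11) and using (2) gives
$$M_{k+1}\mathbb E\|z_{k+1}\|^2\le(b_{k+1}s_k-\lambda_k\alpha_k)\mathbb E\|z_k\|^2-2\alpha_k\mathbb E[\Delta_k^\top z_k]+\frac{\alpha_k\eta_k}{1-\eta_k\lambda_k}\big(\mathbb E\|\Delta_k\|^2+\sigma_k^2\big).$$
The coefficients satisfy
$$b_{k+1}s_k-\lambda_k\alpha_k+\alpha_k(2s_k-\mu\alpha_k)=b_k(s_k-\mu\alpha_k)=M_k,\qquad \frac{\eta_k\sigma_k^2}{1-\eta_k\lambda_k}=\lambda_kP_k.$$
The sum therefore telescopes. Since $M_0=\lambda_0-\mu$ and $M_K=\ell b_K^2$,
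$$2\,\mathbb ES_1\le\frac{2\ell}{L}V_K-\mathbb E\big[\ell\|b_Kz_K\|^2+\mu\|W_K\|^2\big]+\sum_{k<K}\frac{\alpha_k\eta_k}{1-\eta_k\lambda_k}\mathbb E\|\Delta_k\|^2. \tag{16}$$

**Conclusion.** We have $x_K=b_Kz_K+W_K$ and $q_K=\ell b_Kz_K-\mu W_K$. Since $L=\ell+\mu$,
$$\ell\|b_Kz_K\|^2+\mu\|W_K\|^2-\frac{\|q_K\|^2}{L}=\frac{\ell\mu}{L}\|x_K\|^2.$$
Combining this identity with (14)–(16) gives
$$\frac\ell L\,\mathbb Ef(x_K)\le\frac\ell LV_K+\frac12\sum_{k<K}\alpha_k\Big(\frac{\eta_k}{1-\eta_k\lambda_k}-\frac1{L-\lambda_k}\Big)\mathbb E\|\Delta_k\|^2,$$
which is the claim. ∎

### B.3 Proof of Proposition 2

Fix the seed of the algorithm. In this proof, $O(\cdot)$ hides constants that depend on $K,L,\mu,R,(\sigma_k)$ and $w$, but not on $N$ or on the algorithm. By (9),
$$y_k:=U^\top(g_k-\mu x_k)=\mu Re_0+r_k-\sigma_ke_{k+1},$$
where $r_k$ is the gradient of the Huber terms. Block $j$ of $r_k$ has norm at most $w_j$, so $\|y_k\|=O(1)$ however large the query is.

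Let $\mathcal S_k=\operatorname{span}\{x_j,g_j:j<k\}$. Let $v_k$ be the normalized component of $U^\top x_k$ orthogonal to $U^\top\mathcal S_k$, with $v_k=0$ if that component vanishes. The nonzero $v_k$ are orthonormal. By induction, there are coefficients $a,d$ such that
$$U^\top x_K=\sum_{k<K}a_ky_k+\sum_{k\le K}d_kv_k. \tag{17}$$

**Step 1: small inner products.** For $j>k$, the vector $r_k$ is independent of $e_j$. Hence $\mathbb E(e_j^\top r_k)^2\le w_j^2/N$.

Next, condition on $e_1,\dots,e_K$. The interaction, including any function values, accesses $U$ only through the products $U^\top x_j$ and $Uy_j$. Each is taken with a vector determined by the earlier products. The products made before iteration $k$ determine $x_k$ and the restriction of $U^\top$ to $\mathcal S_k$.

Given these products, invariance of the Haar measure shows that $U^\top$ is a uniform isometry from $\mathcal S_k^\perp$ onto $(U^\top\mathcal S_k)^\perp$. Thus $v_k$ is either zero or uniform on the unit sphere of a subspace of dimension at least $p-2K$. Consequently, $\mathbb E(e_j^\top v_k)^2\le1/(p-2K)$ for all $j,k$.

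Fix $\delta>0$. By Markov's inequality, when $N$ is large enough, the following holds with probability at least $1-\varepsilon$:
$$|e_j^\top r_k|\le\delta\ \ \text{for all }j>k,\qquad |e_j^\top v_k|\le\delta\ \ \text{for all }j,k.$$
We work on this event. We may also assume $f_U(x_K)\le\mathcal B(w)$, since otherwise there is nothing to prove. Because
$$\varphi(u)\ge\frac\mu2\|u\|^2+\big(\min_jw_j\big)\|u\|-O(1),$$
we then have $\|x_K\|=O(1)$.

**Step 2: bounded coefficients.** Let $\Pi u=(e_0^\top u,\dots,e_K^\top u)$, and define
$$\tilde y_k=\big(\mu R+e_0^\top r_k,\ e_1^\top r_k,\ \dots,\ e_k^\top r_k,\ -\sigma_k,\ 0,\dots,0\big)\in\mathbb R^{K+1}.$$
Then $\Pi y_k=\tilde y_k+O(\delta)$. Taking $d_k=0$ when $v_k=0$, equation (17) gives $\|d\|=O(1+\|a\|)$. Therefore
$$\Pi U^\top x_K=\sum_ka_k\tilde y_k+O\big(\delta(1+\|a\|)\big).$$
The last $K$ coordinates of the $\tilde y_k$ form a triangular matrix with bounded entries and diagonal $(-\sigma_k)$. Its inverse is bounded, so $\|a\|=O(1+\delta\|a\|)$. For small $\delta$, this gives $\|a\|=O(1)$, and hence
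$$u:=\Pi(U^\top x_K+Re_0)=(R,0,\dots,0)+\sum_ka_k\tilde y_k+O(\delta).$$

**Step 3: the hyperplane.** Define
$$m_0=\frac1R,\qquad m_{k+1}=\frac1{\sigma_k}\Big(\mu+\sum_{j\le k}(e_j^\top r_k)\,m_j\Big).$$
By construction, $m^\top\tilde y_k=0$ for all $k$. Since $|e_j^\top r_k|\le w_j$, comparison with (10) gives $|m_j|\le\nu_j$ by induction. Therefore
$$\sum_j\nu_j|u_j|\ge m^\top u\ge1-O(\delta).$$
After adding $O(\delta)$ to its first coordinate, the bounded vector $(|u_j|)_j$ is feasible for $\mathcal B(w)$. Block $j$ of $U^\top x_K+Re_0$ has norm at least $|u_j|$, so
$$f_U(x_K)\ge\sum_j\Big(\frac\mu2u_j^2+w_j|u_j|-\frac{w_j^2}{2\ell}\Big)\ge\mathcal B(w)-O(\delta).$$
Choosing $\delta$ small proves the probability bound.

Finally, $f_U\ge0$. For each algorithm, some fixed $U$ therefore gives an expected error at least $(1-\varepsilon)(\mathcal B(w)-\varepsilon)$. Letting $\varepsilon\to0$ yields $\mathcal R_K\ge\mathcal B(w)$. ∎

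### B.4 Proof of Lemma 2

Take $w_0=t_0/R$ and $w_{k+1}=t_{k+1}\lambda_k/\sigma_k$, which are positive. By induction, (10) and items 1 and 3 of Lemma A.2 give
$$\nu_{k+1}=\frac{\lambda_k}{\sigma_k},\qquad w_j=t_j\nu_j,\qquad \sum_{j\le k}\nu_j^2=\frac1{P_k},\qquad \sum_{j\le k}t_j\nu_j^2=\lambda_k-\mu.$$
Put
$$\gamma=\lambda_KP_K,\qquad D_j=b_KP_K+\sum_{k=j}^{K-1}\alpha_kP_k.$$
By item 2, $t_j+\mu D_j=\gamma$ for all $j$. Lemma A.3 thus applies with $\bar u_j=\nu_jD_j$. Exchanging the order of summation gives
$$\sum_j\nu_j^2D_j=b_K+\sum_{k<K}\alpha_k=1,\qquad S:=\sum_j\nu_j^2t_jD_j=b_K\gamma-\mu D_0+\sum_{k<K}\alpha_k\lambda_kP_k.$$
Using $t_j+\mu D_j=\gamma$ again,
$$\mu\sum_j\bar u_j^2=\gamma-S,\qquad \sum_jw_j^2=\gamma(\lambda_K-\mu)-\mu S.$$
With (7), we conclude that
$$\mathcal B(w)\ge\frac{\gamma(L-\lambda_K)+LS}{2\ell}=\frac L{2\ell}\Big[\gamma-\mu D_0+\sum_{k<K}\alpha_k\lambda_kP_k\Big]=V_K,$$
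because $\gamma-\mu D_0=t_0=(\lambda_0-\mu)R^2$. ∎

### B.5 Proof of Corollary 1

By Lemma A.2, $t_k$ is nondecreasing, so $\lambda_kP_k=c^2/t_k$ is nonincreasing. Hence $\eta_k\le\lambda_0R^2/\sigma^2$, and it suffices to prove $\lambda_0\le\sigma^2/(LR^2)$.

Suppose the contrary, and let $\bar t=2LR^2/K$. Condition (3) gives $t_k\ge t_0>\bar t$ and $L\bar t\le\sigma^2$. By item 3,
$$\frac1{\lambda_k}-\frac1{\lambda_{k+1}}=\frac{t_{k+1}}{\sigma^2+t_{k+1}\lambda_k}\ge\frac{\bar t}{2\sigma^2}.$$
Summing over $k$ gives $1/\lambda_0\ge LR^2/\sigma^2$, a contradiction. ∎

### B.6 Proof of Theorem 2

**Expansion of $V_K$.** By item 4 of Lemma A.2, $t_k^2/c^2=1-\mu b_k/\lambda_k$. We may therefore write $t_k=c\sin\phi_k$ with $\phi_k\in(0,\pi/2)$. These angles increase with $k$, and $\phi_K=\theta$ by (7). Item 5 becomes
$$\sin\phi_{k+1}-\sin\phi_k=\frac{c\lambda_k}{\sigma^2}\cos^2\phi_{k+1}. \tag{18}$$
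The right-hand side lies between $c\mu/(\kappa\sigma^2)$ and $cL/\sigma^2$. Summing the lower bound gives $c=O(1/K)$. The upper bound then gives $\phi_{k+1}-\phi_k=O(1/K)$, uniformly in $k$. Also,
$$\sin\phi_0=\frac{c}{\lambda_0R^2}=O(1/K),\qquad \lambda_0\cos^2\phi_0=\mu.$$
Item 3 and (18) yield $\lambda_{k+1}/\lambda_k=(1-\sin\phi_k\sin\phi_{k+1})/\cos^2\phi_{k+1}$, so that
$$\frac{\lambda_{k+1}\cos\phi_{k+1}}{\lambda_k\cos\phi_k}=1+\frac{1-\cos(\phi_{k+1}-\phi_k)}{\cos\phi_k\cos\phi_{k+1}}=1+O(K^{-2}).$$
Hence $\lambda_k\cos\phi_k=\mu(1+O(1/K))$ for all $k$. Substituting in (18) and then summing, we obtain
$$\phi_{k+1}-\phi_k=\frac{c\mu}{\sigma^2}\big(1+O(1/K)\big),\qquad c=\frac{\theta\sigma^2}{\mu K}\big(1+O(1/K)\big).$$
By item 2,
$$\alpha_k\lambda_kP_k=\frac{\lambda_k}\mu(t_{k+1}-t_k)=c\,(\phi_{k+1}-\phi_k)\big(1+O(1/K)\big).$$
Since $t_0=O(K^{-2})$ and $\ell/L=\sin^2\theta$, definition (8) gives
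$$V_K=\frac{c\,\theta}{2\sin^2\theta}+O(K^{-2})=C(\kappa)\frac{\sigma^2}{\mu K}+O(K^{-2}).$$
This holds for every $R$. The lower bound now follows from Theorem 1.

**Upper bound.** A gradient step of size $\eta=1/(4L)$ contracts the distance to $x^\star$ by a factor $1-\eta\mu$. One step of SGD therefore satisfies
$$\mathbb E\|x_{k+1}-x^\star\|^2\le(1-\eta\mu)\,\mathbb E\|x_k-x^\star\|^2+\eta^2\sigma^2.$$
After $K_0=\max\{0,\lceil4\kappa\log(4L\mu R^2/\sigma^2)\rceil\}$ steps, the mean squared distance is at most $\bar R^2=\sigma^2/(2L\mu)$.

Start Algorithm 1 from this point, with radius $\bar R$ and horizon $K-K_0$. Condition (3) holds once $K-K_0\ge2\kappa$. Corollary 1, Proposition 1 and the expansion above bound the error by
$$C(\kappa)\frac{\sigma^2}{\mu(K-K_0)}+O(K^{-2})=C(\kappa)\frac{\sigma^2}{\mu K}+O(K^{-2}).\qquad ∎$$

### B.7 Proof of Corollary 2

For $t>0$, choose the weights recursively as $w_j=t\nu_j$. Then $\sum_{j\le k}\nu_j^2=J_k(t)$. Proposition 2 and Lemma A.3 with $\gamma=t$ give
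$$\mathcal R_K\ge G(t):=t-\frac{t^2J_K(t)}{2L}.$$
When $\mu=0$, the sequence $t_k$ is constant, and Section B.4 shows that $G(t_0)=V_K$. Corollary 1 then gives $\mathcal R_K=\max_tG(t)$.

For the expansion, let $\tau=\sigma R/\sqrt K$ and $\rho=1/(R^2J_K(t))$. Summing the identity $1/J_k-1/J_{k+1}=t^2/(\sigma^2+t^2J_k)$ gives
$$\frac{Kt^2}{\sigma^2+t^2J_K}\le R^2(1-\rho)\le\frac{Kt^2}{\sigma^2}. \tag{19}$$
If $G(t)\ge0$, then $t^2J_K\le2Lt$. In that case, (19) gives first $t=O(\tau)$ and then $t=\tau\sqrt{1-\rho}\,(1+O(\tau))$. Hence, uniformly over such $t$,
$$G(t)=\tau\sqrt{1-\rho}-\frac{\tau^2}{2LR^2\rho}+O(\tau^2)\le\tau-\frac{\tau^{3/2}}{\sqrt L\,R}+O(\tau^2), \tag{20}$$
where we used $\sqrt{1-\rho}\le1-\rho/2$.

Conversely, $\rho$ decreases continuously from $1$ to $0$ as $t$ grows. For large $K$, we may thus choose $t$ with $\rho=\sqrt{\tau/(LR^2)}$. Then (19) gives $t^2(K-1/\rho)\le\sigma^2R^2$, so $t=O(\tau)$ and $G(t)\ge0$. For this $t$, the inequality in (20) is tight up to $O(\tau^2)$. ∎

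### B.8 Proof of Corollary 3

For the lower bound, take $f_i=f$ for all $i$ and apply Theorem 2.

For the upper bound, query every component once at the same point and average the answers. The perturbations are orthogonal martingale differences, so this simulates (2) with variance $\tilde\sigma^2/n$. Apply Theorem 2 with $\lfloor K/n\rfloor$ iterations.

Both bounds on the risk after $K$ calls equal $C(\kappa)\tilde\sigma^2/(\mu K)+O(K^{-2})$. Solving for $K$ gives the result. ∎

### B.9 Proof of Proposition 3

(a) Run the method on problem (9). Since $\nabla H_w(0)=0$, induction shows that the last nonzero block of $U^\top x_k+Re_0$ is block $k$. An oracle can therefore read $k$ from the query and add noise that is uniform on the sphere of radius $\sigma$ in block $k+1$, or no noise if there is no such block. This oracle is time-invariant and generates the same run. Proposition 2 and Lemma 2 give the claim.

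(b) The upper bound follows from Theorem 2. For the lower bound, fix $\omega>0$. Modify (9) by taking $w_0=0$ and $B$ further blocks, all of weight $\omega\sigma/K$. At each call, draw one of these $B$ blocks uniformly, and draw the noise uniformly on its sphere of radius $\sigma$. This noise is i.i.d.

With probability at least $1-K^2/B$, the $K$ selected blocks are distinct. Conditionally on such a selection, the proof of Proposition 2 applies unchanged. Indeed, the unused blocks add a nonnegative term to $f_U$, and they add to $y_k$ a term bounded independently of $N$. Letting $N\to\infty$ and then $B\to\infty$ gives $\mathcal R_K^{\rm iid}\ge\mathcal B(w)$.

Here $\nu_j=(\mu/\sigma)(1+\omega/K)^{j-1}$ for $j\ge1$. Lemma A.3 with $\gamma=\sigma^2/(\mu K)$ yields
$$\liminf_{K\to\infty}\frac{\mu K}{\sigma^2}\mathcal R_K^{\rm iid}\ge1-\frac12\int_0^1(e^{\omega u}-\omega)^2\,du-\frac{\omega^2}{2(\kappa-1)}=\frac12+\frac\omega2+O(\omega^2).$$
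This exceeds $1/2$ when $\omega$ is small enough. ∎
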